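# A Short Proof of the Complexity Bound for Thunder

Claude

*Autonomous unpublished manuscript*

## Abstract

Thunder, by Ren, Zhao and Li, solves $\ell_1$ regularized problems on a small active set that grows and shrinks during the run. Their main theorem bounds its running time and shows that the cost of high accuracy scales with the size of the optimal active set. We give a short, self-contained proof of this theorem. We first show that gap safe screening never increases the objective. The recruiting and screening phases can then be counted together by one summation by parts.

## 1 Introduction

Sparse models are commonly fitted with an $\ell_1$ penalty. Let $X$ be an $n\times p$ matrix with columns $x_i$, and let $\lambda>0$. Let the loss $\mathbf f(z)=\sum_j f(z_j,y_j)$ be convex and bounded below, with $L$-Lipschitz gradient. The primal problem is

$$\min_\beta\ P(\beta)=F(\beta)+\lambda\|\beta\|_1,\qquad F(\beta)=\mathbf f(X\beta).\tag{1}$$

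Theorem 1 of Ren, Zhao and Li [1] states that, for a $\gamma$-convex loss, Thunder reaches accuracy $\varepsilon$ in time

$$O\Big(u\frac{\bar L^2}{\gamma^2}\Big(\eta\bar p\log\frac{\bar Q}{\varepsilon_D}+\eta\bar pH+|\bar{\mathcal A}|\log\frac{\varepsilon_D}{\varepsilon}\Big)\Big).\tag{2}$$

The symbols are defined in Sections 2 and 3. The $O(\cdot)$ absorbs a factor $c_1$ in the middle term, which [1] displays at the end of its Appendix-D. We go through the related work and then describe what our proof changes.

### 1.1 Dynamic Screening

Gap safe rules [3, 4] use the duality gap to enclose the dual optimum in a ball, and discard the features that are inactive throughout the ball. With a convergent solver they identify the optimal active set in finite time [3, 5]. Sun and Bach [8] use a related bound on the gradient error. Fercoq, Gramfort and Salmon [3] note that screening cannot increase the distance to the solution. We need the corresponding fact for the objective value.

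### 1.2 Coordinate Minimization

Linear rates for cyclic methods come from comparing both the descent and the remaining error with the squared length of a pass. Li et al. [6] carry this out for strongly convex penalties, and [1] takes its rate from that paper. Our Lemma 2 follows the same standard pattern.

### 1.3 Active Incremental Method

The closest analyses are those of Thunder [1] and its predecessor SAIF [2], and we know of no other proof of (2). Both cut the run at each change of the active set. The proof in [1] bounds recruiting (its Lemma 4) and screening (its Lemma 5) separately and then merges the bounds, over three appendices. We keep two of its ideas: the division into recruiting stages, and the rearrangement that produces $\bar Q$.

### 1.4 Our Contributions

We prove (2) with $c_1$ explicit and an absolute implied constant. The proof consists of three short lemmas and one identity, and it invokes no result from the papers above. It also covers two cases that the proof in [1] does not discuss: a screened feature may have a nonzero coefficient, and screening may happen while recruiting is still running.

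The statement in [1] leaves some conventions implicit. We spell them out below. Section 4 shows that those on convexity, scaling, termination and $c_1$ cannot be dropped.

## 2 Methodology

The dual objective and the dual point attached to $\beta$ are

$$D(\theta)=-\mathbf f^*(-\lambda\theta)=\inf_z\{\mathbf f(z)+\lambda\theta^\top z\},\qquad \hat\theta(\beta)=-\nabla\mathbf f(X\beta)/\lambda .$$

A vector $w$ minimizes $P$ over a set of coordinates, the others being fixed, exactly when each $i$ in that set satisfies

$$x_i^\top\hat\theta(w)=\operatorname{sign}(w_i)\ \text{ if }w_i\ne0,\qquad |x_i^\top\hat\theta(w)|\le1\ \text{ if }w_i=0.\tag{3}$$

The unique dual optimum is $\theta^*=\hat\theta(\beta^*)$, where $\beta^*$ is any solution of (1). The optimal active set is $\bar{\mathcal A}=\{i:|x_i^\top\theta^*|=1\}$.

### 2.1 The Sub-problem and the Outer Loop

Let $\mathbb R^{\mathcal A}$ be the space of vectors supported on the active set $\mathcal A$. The sub-problem is to minimize $P$ on this space, and the *precision* of $\beta\in\mathbb R^{\mathcal A}$ is

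$$Q(\beta)=P(\beta)-\min_{\mathbb R^{\mathcal A}}P .$$

As in [6], one iteration of coordinate minimization is a *sweep*, which minimizes $P$ along each coordinate of $\mathcal A$ in turn. An outer iteration of Thunder has four steps.

1. **Updating.** Run $K_1$ sweeps.
2. **Dual estimation.** Let $s=1/\max(1,\max_{i\in\mathcal A}|x_i^\top\hat\theta(\beta)|)$. Take $\theta=s\hat\theta(\beta)$, or any point with larger dual value and $\max_{i\in\mathcal A}|x_i^\top\theta|\le1$, such as an extrapolated point [7]. Put $r=\sqrt{2L(P(\beta)-D(\theta))}/\lambda$. Call feature $i$ *cleared* if $|x_i^\top\theta|+\|x_i\|r<1$.
3. **Screening.** Remove the cleared features from $\mathcal A$ and set their coefficients to zero.
4. **Recruiting**, unless it has stopped. If a check finds every feature outside $\mathcal A$ cleared, stop recruiting permanently. Otherwise, possibly add features to $\mathcal A$ with zero coefficients.

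Here $r$ is the gap safe radius [4], which [1] prints for $L=1$. Our proof does not depend on which features step 4 adds, so it holds for every outcome of Thunder's sampling.

**Lemma 1** *In step 2, every $w\in\mathbb R^{\mathcal A}$ with $P(w)\le P(\beta)$ satisfies $\|\hat\theta(w)-\theta\|\le r$. Consequently, screening keeps every minimizer of the sub-problem, and increases neither $P$ nor $Q$.*

**Proof**: The function $\phi(z)=\mathbf f(z)+\lambda\theta^\top z$ has infimum $D(\theta)$, and a gradient step of size $1/L$ lowers it by at least $\|\nabla\phi\|^2/(2L)$. Feasibility of $\theta$ gives $\phi(Xw)\le P(w)\le P(\beta)$. Hence

$$\frac{\lambda^2}{2L}\|\theta-\hat\theta(w)\|^2=\frac{\|\nabla\phi(Xw)\|^2}{2L}\le\phi(Xw)-D(\theta)\le P(\beta)-D(\theta),$$

which is the first claim. In particular, $|x_i^\top\hat\theta(w)|<1$ for every such $w$ and every cleared $i$.

Let $S$ be the set of cleared features in $\mathcal A$. Let $w$ minimize $P$ on either $\mathbb R^{\mathcal A}$ or $\beta+\mathbb R^S$. Then $P(w)\le P(\beta)$, so (3) forces $w_S=0$. The first choice shows that the sub-problem's minimizers survive. The second shows that zeroing $\beta_S$ is an exact minimization over the block $S$. $\square$

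### 2.2 Constants and Operation Costs

By $\gamma$-convexity we mean that $F$ is $\gamma$-strongly convex in $\beta$. We need this only on the spaces $\mathbb R^{\mathcal A}$ visited by the run, so $p>n$ is allowed.

Let $\sigma_{\max}$ be the largest eigenvalue of $X^\top X$. We use $\bar L$ only as a Lipschitz constant for each partial derivative $\partial_iF=x_i^\top\nabla\mathbf f(X\,\cdot)$. The value $\bar L=\sqrt{\sigma_{\max}}L$ of [1] is such a constant when the data are scaled so that $\|x_i\|\le1$. For arbitrary data, the Lipschitz constant of $\nabla F$ also serves. Put $\kappa=\bar L^2/\gamma^2$. Restricting $F$ to one active coordinate shows that $\gamma\le\bar L$, so $\kappa\ge1$.

The operation costs follow [1, Section 2.3 and Appendices B–C]. A sweep costs $O(u)$, and so do steps 2 and 3, which read the same columns. The features outside $\mathcal A$ are split in proportions $\varsigma$ and $1-\varsigma$. Scanning the first part costs $O(np\varsigma)$ per outer iteration. Every $K_2$-th iteration also scans the second part and sorts, at cost $O(np(1-\varsigma)+p\log p)$.

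The first $t$ outer iterations therefore cost $O(u\eta)$ per sweep on average, where

$$\eta=1+\frac{np\varsigma}{uK_1}+\frac{np(1-\varsigma)+p\log p}{uK_1K_2}.$$

Initialization costs no more than the full scan that is needed to stop recruiting. After recruiting stops, the outside features play no role and, as in [1], incur no cost.

## 3 Convergence Analysis

### 3.1 Convergence on the Active Set

The next lemma gives the same contraction factor that [1] uses.

**Lemma 2** *A sweep on $m$ features multiplies $Q$ by at most $\frac{m\kappa}{1+m\kappa}\le e^{-1/(2m\kappa)}$.*

**Proof**: Number the active features $1,\dots,m$. Let $\beta=w^0,w^1,\dots,w^m=\beta^+$ be the points of the sweep, and let $d=\beta^+-\beta$. By strong convexity, the $i$-th minimization lowers $P$ by at least $\frac\gamma2d_i^2$. Thus $Q(\beta)-Q(\beta^+)\ge\frac\gamma2\|d\|^2$.

Since $w^i_i=\beta^+_i$, condition (3) at $w^i$ shows that the numbers $g_i=\partial_iF(\beta^+)-\partial_iF(w^i)$ form a subgradient of the sub-problem at $\beta^+$. Moreover $|g_i|\le\bar L\|\beta^+-w^i\|\le\bar L\|d\|$. Strong convexity now gives

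$$Q(\beta^+)\le\frac{\|g\|^2}{2\gamma}\le\frac{m\bar L^2}{2\gamma}\|d\|^2\le m\kappa\big(Q(\beta)-Q(\beta^+)\big).$$

Rearrange, and use $1-\frac1{1+m\kappa}\le e^{-1/(1+m\kappa)}$ together with $m\kappa\ge1$. $\square$

The following lemma is the finite identification property of [3, 5]. We include its proof to show that $\varepsilon_D$ is well defined.

**Lemma 3** *Once recruiting has stopped, $Q(\beta)=P(\beta)-P(\beta^*)$. If the loop is continued, $\mathcal A$ becomes $\bar{\mathcal A}$ after finitely many iterations and stays so.*

**Proof**: Let $w$ be the sub-problem's minimizer when recruiting stops. Lemma 1 gives $|x_i^\top\hat\theta(w)|<1$ for all $i\notin\mathcal A$. By (3), we may take $\beta^*=w$, and then $\bar{\mathcal A}\subseteq\mathcal A$. By Lemma 1 again, $\beta^*$ remains the minimizer and $\|\theta^*-\theta\|\le r$ from then on. So no feature of $\bar{\mathcal A}$ is removed.

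Lemmas 1 and 2 give $Q\to0$, hence $\beta\to\beta^*$ and $s\to1$. We have $D(\hat\theta(\beta))=F(\beta)-\nabla F(\beta)^\top\beta$ and $D(0)=\inf\mathbf f$, so concavity of $D$ gives

$$P(\beta)-D(\theta)\le P(\beta)-s\big(F(\beta)-\nabla F(\beta)^\top\beta\big)-(1-s)\inf\mathbf f.\tag{4}$$

The right side tends to zero, because $-\nabla F(\beta^*)^\top\beta^*=\lambda\|\beta^*\|_1$ by (3). Thus $r\to0$. Each $i\notin\bar{\mathcal A}$ is cleared once $|x_i^\top\theta^*|+2\|x_i\|r<1$. $\square$

### 3.2 Complexity of Thunder

Consider a run in which recruiting stops, as (2) presupposes. Let $t_D$ be the first outer iteration that ends with recruiting stopped and $\mathcal A=\bar{\mathcal A}$, continuing the loop if necessary. Let $\varepsilon_D$ be the precision just before its screening step. No feature is screened after that step.

List the recruited features one at a time, counting the initial set as the first entry, and let $H$ be the number of entries. Let $p_h$ be the size of $\mathcal A$ just after entry $h$. Put $p_0=0$ and $\bar p=\max_hp_h$.

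*Stage $h$* lasts from entry $h$ to entry $h+1$, so a stage inside a batch contains no sweeps. Stage $H$ lasts until the screening step of iteration $t_D$. Let $a_h$ and $b_h$ be the precisions at the start and end of stage $h$. Then $b_H=\varepsilon_D$, and in the notation of [1] we have $a_{h+1}=Q_{h+1}(\beta_h)$ and $b_h=Q_h(\beta_h)$ for $h<H$. As in [1], the precisions are taken to be positive so that their logarithms exist. Define

$$\bar Q=\prod_{h=1}^Ha_h^{(p_h-p_{h-1})/p_H},\qquad c_1=\frac1{H-1}\sum_{h=1}^{H-1}\log\frac{a_{h+1}}{b_h},\tag{5}$$

with $c_1=0$ if $H=1$. Each term of the sum is nonnegative, since adding a feature cannot raise the sub-problem's minimum. Write $\log_+=\max(\log,0)$.

**Theorem 1** *For every $\varepsilon>0$, Thunder stops recruiting and reaches $P(\beta)-P(\beta^*)\le\varepsilon$ within time*

$$O\Big(u\frac{\bar L^2}{\gamma^2}\Big(\eta\bar p\log_+\frac{\bar Q}{\varepsilon_D}+c_1\eta\bar pH+|\bar{\mathcal A}|\log_+\frac{\varepsilon_D}{\varepsilon}\Big)\Big)\tag{6}$$

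*on any such run. The implied constant is absolute.*

**Proof**: During stage $h$ the active set has at most $p_h$ features, and screening does not increase $Q$. By Lemma 2, the stage contains at most $2\kappa p_h\log(a_h/b_h)$ sweeps. Let $N=K_1t_D$ be the number of sweeps in all the stages. Splitting $p_h\log a_h$ into $(p_h-p_{h-1})\log a_h+p_{h-1}\log a_h$ gives

$$\frac N{2\kappa}\le\sum_{h=1}^Hp_h\log\frac{a_h}{b_h}
=p_H\log\frac{\bar Q}{\varepsilon_D}+\sum_{h=1}^{H-1}p_h\log\frac{a_{h+1}}{b_h}
\le p_H\log\frac{\bar Q}{\varepsilon_D}+c_1\bar pH.\tag{7}$$

These iterations cost $O(u\eta N)$.

Afterwards $\mathcal A=\bar{\mathcal A}$ and $Q=P(\beta)-P(\beta^*)\le\varepsilon_D$, by Lemmas 1 and 3. By Lemma 2, another $2\kappa|\bar{\mathcal A}|\log_+(\varepsilon_D/\varepsilon)+K_1$ sweeps suffice, where $K_1$ accounts for rounding up to a whole outer iteration. Each costs $O(u)$. Since $K_1\le N$ and $\eta\ge1$, the total time is

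$$O\big(u\eta N+u\kappa|\bar{\mathcal A}|\log_+(\varepsilon_D/\varepsilon)\big).$$

Substituting (7) and $p_H\le\bar p$ gives (6). $\square$

**Remark 1** Bound (6) is the explicit form at the end of [1, Appendix-D], and absorbing $c_1$ as done there gives (2). The positive parts record sign conventions of [1]. Its Remark 2 assumes $\varepsilon<\varepsilon_D$, and its replacement of $p_H$ by $\bar p$ treats $\log(\bar Q/\varepsilon_D)$ as nonnegative. Inequality (7) holds for either sign.

**Remark 2** The exponents in (5) sum to one, as they should in a geometric mean. The product printed in [1, Lemma 4] omits the factor $h=1$, because the initial precision is dropped in its proof. With that product, (7) gains the term $p_1\log a_1$. This term is nonpositive if $a_1\le1$, and it is absorbed by the middle term of (2) whenever $a_1$ is treated as a constant.

**Remark 3** As in [1, Appendix-C], $\varepsilon$ is a primal accuracy. Stopping on the duality gap is also covered. On $\mathbb R^{\bar{\mathcal A}}$, the right side of (4) is locally Lipschitz and vanishes at $\beta^*$, and $\|\beta-\beta^*\|^2\le2Q/\gamma$. After iteration $t_D$ the gap is therefore at most $C\sqrt Q$, with $C$ independent of $\varepsilon$. To reach gap $\varepsilon$, apply (6) with accuracy $(\varepsilon/C)^2$. The coefficient of $\log(1/\varepsilon)$ only doubles.

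## 4 An Example

This section is not used in the proof. It shows that our reading of the theorem does not give away a stronger true statement.

Take $\mathbf f(z)=\frac12\|\mathbf y-z\|^2$, $n=p=6$, $\lambda=1$ and $\alpha=0.1$. For $0<\rho<1$ and $0\le\delta\le\frac12$, choose the data so that

$$X^\top X=\operatorname{diag}(G,G,I_2),\quad G=\begin{pmatrix}1&\rho\\\rho&1\end{pmatrix},\quad X^\top\mathbf y=(q,q,q,q,\delta,0)^\top,\quad q=1+\alpha(1+\rho).$$

Then $\beta^*=(\alpha,\alpha,\alpha,\alpha,0,0)$ and $\bar{\mathcal A}=\{1,2,3,4\}$. Start from $\beta=0$ and $\mathcal A=\{1,2,3\}$, with $K_1=K_2=\varsigma=1$ and no extrapolation.

By induction, $k\ge1$ sweeps on a fully active block $G$ give the coefficients $\alpha(1+\rho^{2k-1},\,1-\rho^{2k})$. The objective error of that block is

$$e_k=\tfrac12\alpha^2(1-\rho^2)\rho^{4k-2}.$$

Its correlations with $\hat\theta$ are $1-\alpha(1-\rho^2)\rho^{2k-1}$ and $1$. While feature 3 is alone in its block, it has coefficient $\alpha(1+\rho)$ and correlation $1$, and that block's error is $e_1/\rho^2$. Hence $s=1$ throughout. The gap is $\sum_i\beta_i(1-x_i^\top\theta)\le4\alpha^2$, so $r<\frac12$.

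The recruiting rule [1, Algorithm 1] proposes $\{4,5\}$ and compares feature 5 with feature 6. It accepts exactly when $2r<\delta$, which at iteration $k$ requires $e_k<\delta^2/8$. In the next iteration, feature 5 is screened and recruiting stops. For $\delta>0$ we therefore have $H=3$, $\bar p=5$, $\bar Q\le1$ and $e_1\le\varepsilon_D\le1$.

- **The factor $c_1$ is needed.** Fix $\rho$ and $\varepsilon=e_1$, and let $\delta\to0$. The running time diverges, while every quantity in (6) other than $c_1$ stays bounded.
- **Recruiting must be assumed to stop.** For $\delta=0$, the proposal is never accepted.
- **Strong convexity must refer to $\beta$.** Fix $\delta>0$. As $\varepsilon\to0$, the first block needs $(1+o(1))\log(1/\varepsilon)/(4\log(1/\rho))$ sweeps. This coefficient is unbounded as $\rho\to1$. The modulus of $\mathbf f$ in $z$ would instead give $\kappa|\bar{\mathcal A}|\le8$.
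- **The formula for $\bar L$ needs a scaling convention.** Multiplying $X$ and $\lambda$ by $M$ leaves all precisions and iteration counts unchanged, but divides $\sigma_{\max}L^2/\gamma^2$ by $M^2$.

## 5 Discussion

Three choices make the proof shorter than the original.

- Screening is treated as a descent step, so a removal does not start a new stage. The whole screening phase becomes part of stage $H$. This removes both the screening lemma of [1] and the step that merges the two phases.
- Sweeps are counted first and priced afterwards, at the common rate $u\eta$. The sums weighted by $p_h^2$ in [1] never appear.
- Each contraction factor is replaced by $e^{-1/(2\kappa p_h)}$ before summing. No ratios of logarithms have to be expanded, and the approximation $\bar L_h\approx\bar L_{h+1}$ is not needed. The additional constant $c_3=\max_h\log(1/Q_h(\beta_h))$ absorbed in [1] does not arise.

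## 6 Conclusions

The complexity bound for Thunder follows from the contraction of a sweep, the monotonicity of screening, and one summation by parts. The argument never uses the rule that selects new features. The sweep count (7) therefore applies to any recruiting rule combined with cyclic coordinate minimization and gap safe screening.
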